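# Lexicographic Pivot Directions and Anti-Cycling Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Magnanti and Orlin proved that, from any feasible basis, the choice of entering variables alone can keep the simplex method from cycling, however ties in the ratio test are broken. We give a short direct proof. Scale each improving pivot direction to have cost −1, and take the lexicographically least, listing the initially nonbasic variables first. A single induction shows that the chosen direction itself increases strictly from one pivot to the next. The proof uses no parametric program, no perturbation and no genericity argument. It also yields the three primal rules of Magnanti and Orlin, their convergence result for the parametric simplex method, and their theorem for the dual simplex method.

---

On a degenerate linear program, the simplex method may return to a basis that it has already visited. The classical safeguards prescribe which variable leaves the basis when the ratio test ends in a tie (Charnes [1952], Dantzig, Orden and Wolfe [1955], Bland [1977]). Magnanti and Orlin [1988] showed that this is unnecessary: a suitable choice among the variables with negative reduced cost ensures termination for every choice of leaving variables.

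Their proof has three stages. It analyzes the parametric method of Gass and Saaty [1955] for an objective $c+\theta d$, and shows that $\theta$ decreases strictly under a dual nondegeneracy hypothesis. It then perturbs the objective by powers of $\varepsilon$, and shows by a rank argument that certain reduced costs are distinct polynomials. Finally, it takes $\varepsilon$ small enough to exclude ties at every basis. Dantzig [1989] also uses the Gass–Saaty method to deal with degenerate pivots. One can replace the perturbation by a random choice of $d$, but one still needs the parametric analysis and a proof that ties have probability zero.

In this note we measure progress by the pivot direction itself, instead of by $\theta$. There are then no ties to exclude. Two consecutive directions must differ, because the variable that leaves the basis is negative in the first and nonnegative in the second. What remains is one linear inequality, which we verify without formulas for updating the tableau.

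The rule is a lexicographic form of the third rule of Magnanti and Orlin, who mention that such forms exist but do not develop them. Our contribution is the proof, which is complete in the first section. The second section derives their parametric statements from it, and the third treats the dual simplex method.

## Lexicographic Pivot Directions

Consider the linear program

$$\text{minimize } cx \quad\text{subject to } Ax=b,\ x\ge 0, \tag{P}$$

where $A$ is an $m\times n$ matrix of rank $m$. Let $B^0$ be any feasible basis, and number the variables so that those nonbasic in $B^0$ come first. Write $z\succ z'$ if the first nonzero component of $z-z'$ is positive. This lexicographic order is total, and it is preserved by addition and by multiplication by positive scalars.

For a basis $B$ and an index $j\notin B$, the *pivot direction* $z^j$ is the solution of $Az=0$ with $z_j=1$ and all other nonbasic components zero. Its cost $cz^j$ is the reduced cost $\bar c_j$. Every solution of $Az=0$ equals $\sum_{j\notin B}z_jz^j$, so the pivot directions generate the cone

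$$C(B)=\{z: Az=0,\ z_j\ge 0 \text{ for all } j\notin B\}.$$

We run the simplex method as follows.

> **Begin**
>
> &emsp;let $i=0$ and $u^0=0$;
>
> &emsp;**while** $B^i$ has a negative reduced cost **do**
>
> &emsp;**begin**
>
> &emsp;&emsp;let $u^{i+1}=z^s/(-\bar c_s)$ be the lexicographically least of the vectors $z^j/(-\bar c_j)$ with $\bar c_j<0$;
>
> &emsp;&emsp;**if** $u^{i+1}$ has no negative component **then** stop, since (P) is unbounded;
>
> &emsp;&emsp;**else** form $B^{i+1}$ by letting $x_s$ enter and letting *any* variable $x_r$ that attains the minimum ratio leave;
>
> &emsp;&emsp;let $i=i+1$;
>
> &emsp;**end**
>
> **end.**

The chosen direction $u=u^{i+1}$ lies in $C(B^i)$ and satisfies $cu=-1$ and $u_s>0$. Any variable $x_r$ that the ratio test allows to leave has $u_r<0$.

**PROPOSITION 1.** *However the leaving variables are chosen, $u^0\prec u^1\prec u^2\prec\cdots$.*

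**PROOF.** We show along the way, by induction on $i$, that

$$z+(cz)\,u^i\succeq 0\qquad\text{for all } z\in C(B^i). \tag{1}$$

This holds for $i=0$, since the first nonzero component of each pivot direction of $B^0$ is 1.

Assume (1), and let $u=u^{i+1}$ be the direction chosen at $B^i$. Setting $z=u$ in (1) gives $u\succeq u^i$. Moreover $u\ne u^i$. This is clear if $i=0$, and otherwise the variable $x_r$ that has just left the basis has $u^i_r<0\le u_r$. Hence $u\succ u^i$.

Next,

$$z+(cz)\,u\succeq 0\qquad\text{for all } z\in C(B^i). \tag{2}$$

It suffices to check the generators $z^j$. If $\bar c_j<0$, the inequality holds by the choice of $u$. If $\bar c_j\ge0$, then $z^j+\bar c_ju\succeq z^j+\bar c_ju^i\succeq0$.

Finally, let $z\in C(B^{i+1})$. The only constraint of $C(B^i)$ that $z$ can violate is $z_s\ge0$, so $z+tu\in C(B^i)$ for large $t$. Since $cu=-1$, replacing $z$ by $z+tu$ does not change $z+(cz)u$. Thus (2) gives (1) for $i+1$. ∎

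**COROLLARY** (the theorem of Magnanti and Orlin). *From any feasible basis, and for every choice of leaving variables allowed by the minimum ratio rule, the procedure never repeats a basis. Every entering variable has negative reduced cost, and the procedure stops after finitely many pivots with an optimal basis or an unbounded ray.*

**PROOF.** The basis $B^i$ determines $u^{i+1}$ and determines whether the procedure stops. A repeated basis would therefore repeat a direction, contrary to Proposition 1. There are only finitely many bases. ∎

**REMARK.** The proof works for any total order that respects addition and positive scaling and makes the pivot directions of $B^0$ positive. In particular, suppose that a cost vector $w$ has nonnegative reduced costs at $B^0$. Then we may use the order $\prec_w$ that compares the vectors $(wz,z_1,\dots,z_n)$ lexicographically.

## An Application to the Parametric Rules

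We now derive the more specific statements of Magnanti and Orlin from Proposition 1. The Corollary does not depend on this section.

The *parametric method* for $c+\theta d$ starts from a feasible basis $B^0$ with $\bar c+\theta^0\bar d\ge0$. At $B^i$ it stops if $\bar d\le0$. Otherwise it selects an entering variable $x_s$ that attains

$$\theta^{i+1}=\max\{-\bar c_j/\bar d_j:\ \bar d_j>0\}.$$

It stops if $z^s\ge 0$, and otherwise lets any variable attaining the minimum ratio leave. Note that $\bar c_s<0$ whenever $\theta^{i+1}>0$. The problem is *dual nondegenerate* if, for each $\theta$ and each feasible basis, at most one nonbasic variable has $\bar c_j+\theta\bar d_j=0$.

**PROPOSITION 2.** *Suppose that the parametric method breaks ties for the entering variable in favor of the lexicographically least $z^j/\bar d_j$. Then:*

(i) *no basis repeats, $\theta^{i+1}\le\theta^i$, and $B^i$ is optimal throughout $[\theta^{i+1},\theta^i]$;*

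(ii) *if the problem is dual nondegenerate, no such tie occurs, and $\theta^{i+1}<\theta^i$ for $i\ge1$.*

(The equality $\theta^1=\theta^0$ occurs when the starting value is itself a breakpoint.)

**PROOF.** Let $w=c+\theta^0d$, and run our procedure with cost vector $-d$ and order $\prec_w$. It compares the vectors $z^j/\bar d_j$ with $\bar d_j>0$, and their $w$-values are $\theta^0+\bar c_j/\bar d_j$. It is therefore the parametric method with the stated tie-breaking, and $wu^i=\theta^0-\theta^i$. Hence no basis repeats and $\theta^{i+1}\le\theta^i$. Applying $w$ to (1) and (2), with $-d$ in place of $c$, shows that $c+\theta^id$ and $c+\theta^{i+1}d$ are nonnegative on $C(B^i)$. This proves (i).

A tie at $B^i$ gives two nonbasic variables with zero reduced cost at $\theta^{i+1}$. So does an equality $\theta^{i+1}=\theta^i$ with $i\ge1$. Indeed, $-u^i$ and $u^{i+1}$ are positive multiples of pivot directions of $B^i$, and both then have zero cost under $c+\theta^id$. These directions are different, since $d(-u^i)=-1$ and $du^{i+1}=1$. This proves (ii). ∎

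Now let $p=n-m$, and define cost vectors supported on the $p$ initially nonbasic variables by

$$e=(1,\dots,1,0,\dots,0),\qquad h=(\varepsilon,\dots,\varepsilon^p,0,\dots,0),\qquad h'=(\varepsilon^{-1},\dots,\varepsilon^{-p},0,\dots,0).$$

The three primal rules of Magnanti and Orlin apply the parametric method to

$$\text{(a) } (c+h)+\theta e,\qquad \text{(b) } c+\theta(e+h),\qquad \text{(c) } c+\theta h'.$$

**PROPOSITION 3.** *Let $\varepsilon>0$ be sufficiently small. Until $\bar c\ge0$, rules (a) and (b) make the same choices as our procedure with the order $\prec_e$. Likewise, rule (c) makes the same choices as our procedure with the numbering of $x_1,\dots,x_p$ reversed. Hence the Corollary holds for all three rules, stopped when $\bar c\ge0$.*

**PROOF.** Write $y^j=z^j/(-\bar c_j)$ when $\bar c_j<0$, and let $Y$ consist of $0$ and the vectors $y^j$ of all bases. The set $Y$ is finite, and its members are determined by their first $p$ components. So for small $\varepsilon$, the linear functions $h$, $e+h$ and $h'$ rank $Y$ exactly as do $\prec$, $\prec_e$ and the renumbered lexicographic order, respectively.

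For (b) and (c), let $d$ be the coefficient of $\theta$, and consider a basis reached by our procedure with the corresponding order. Proposition 1 gives $y^j\succ0$, and hence $dy^j>0$, whenever $\bar c_j<0$. These indices therefore have $\bar d_j>0$ and positive ratio $1/(dy^j)$. All other ratios are nonpositive, so the least $y^j$ is chosen.

For (a), Proposition 1 gives $ey^j\ge eu^1>0$ whenever $\bar c_j<0$. The ratio of such an index is $(1-hy^j)/(ey^j)$, and every other ratio has a nonpositive limit as $\varepsilon\to0$. For small $\varepsilon$, the rule therefore minimizes $ey^j$ first and $hy^j$ second. This is the order $\prec_e$. ∎

## Dual Pivot Rules

Let $B^0$ now be any dual feasible basis, and number its *basic* variables first. For a basis $B$ and $j\in B$, let $z^j$ be the tableau row of $x_j$. This is the vector in the row space of $A$ with $z_j=1$ and all other basic components zero. Let $\bar b_j$ be the value of $x_j$ in the basic solution.

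If $\bar b\ge0$, the basis is optimal. Otherwise let $u=z^r/(-\bar b_r)$ be the lexicographically least of the vectors $z^j/(-\bar b_j)$ with $\bar b_j<0$. If $u\ge0$, then (P) is infeasible, because $Ax=b$ implies $ux=-1$. If not, let $x_r$ leave, and let any variable $x_s$ that attains the dual minimum ratio enter.

**PROPOSITION 4.** *From any dual feasible basis, this dual simplex method never repeats a basis, however ties for the entering variable are broken.*

**PROOF.** Redefine $C(B)$ as the set of vectors in the row space of $A$ whose basic components are nonnegative. Fix a solution $x^0$ of $Ax=b$, and read $zx^0$ in place of $cz$. Then:

- The rows $z^j$ generate $C(B)$ and satisfy $z^jx^0=\bar b_j$. Those of $B^0$ are lexicographically positive.
- The chosen vector $u$ lies in $C(B)$ and satisfies $ux^0=-1$.
- A pivot removes one constraint $z_r\ge0$, for which $u_r>0$, and adds one constraint $z_s\ge0$, for which $u_s<0$.

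Together with the minimality of $u$, these are all the facts used in the proof of Proposition 1, with $r$ and $s$ interchanged. So the chosen vectors increase strictly, and no basis repeats. ∎

Magnanti and Orlin use the right-hand sides $b+\theta g+\eta$ and $b+\theta(g+\eta)$, where $\eta=(\varepsilon,\dots,\varepsilon^m)^T$ and $A_{B^0}^{-1}g>0$. For small $\varepsilon$, the argument for (a) and (b) identifies both with our dual rule, with the rows $z=\pi A$ ordered lexicographically by $(\pi g,\pi_1,\dots,\pi_m)$.

## Acknowledgment

The theorem and the underlying rules are due to Magnanti and Orlin. The use of a lexicographically monotone vector to prove termination goes back to Dantzig, Orden and Wolfe [1955]. Gale [1969] applies lexicographic pivoting to linear inequalities, and lexicographic forms of parametric pivoting appear in Adler and Megiddo [1985] and Todd [1986].

Inequality (1) is a vector-valued form of the optimality condition maintained by Gass and Saaty [1955]. Its scalar counterpart, that the parametric direction is optimal over a slice of the cone $C(B)$, appears in Black, De Loera, Kafer and Sanità [2021] and in Black, Kafer and Sanità [2026]. The pivot rules in those two papers restrict the leaving variable.

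## References

Adler, I. and N. Megiddo (1985). A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *J. ACM* 32, 871–895.

Black, A.E., J.A. De Loera, S. Kafer and L. Sanità (2021). On the simplex method for 0/1 polytopes. arXiv:2111.14050.

Black, A.E., S. Kafer and L. Sanità (2026). Escaping degeneracy by following shadow edges. arXiv:2610.12130.

Bland, R.G. (1977). New finite pivoting rules for the simplex method. *Mathematics of Operations Research* 2, 103–107.

Charnes, A. (1952). Optimality and degeneracy in linear programming. *Econometrica* 20, 160–170.

Dantzig, G.B. (1989). Making progress during a stall in the simplex algorithm. *Linear Algebra and its Applications* 114/115, 251–259. Also Technical Report SOL 88-5, Stanford University, 1988.

Dantzig, G.B., A. Orden and P. Wolfe (1955). The generalized simplex method for minimizing a linear form under linear inequality restraints. *Pacific J. Mathematics* 5, 183–195.

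Gale, D. (1969). How to solve linear inequalities. *American Mathematical Monthly* 76, 589–599.

Gass, S. and T. Saaty (1955). The computational algorithm for the parametric objective function. *Naval Research Logistics Quarterly* 2, 39–45.

Magnanti, T.L. and J.B. Orlin (1988). Parametric linear programming and anti-cycling pivoting rules. *Mathematical Programming* 41, 317–325. Also Working Paper OR 144-85, M.I.T., 1985.

Todd, M.J. (1986). Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Mathematical Programming* 35, 173–192.
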